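\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Nearly Tight Approximation of Two-Covariate Fine Balance Selection\\ at Any Matching Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matched observational study often assigns $\kappa$ control samples to each treatment sample. Fine balance requires this ratio to hold exactly in every level of every covariate, and the \emph{fine balance selection} problem is to retain as many treatment samples as this requirement allows. For two covariates, with $k_1$ and $k_2$ levels, the problem is a network flow problem when $\kappa=1$ and is NP-hard when $\kappa\ge3$. The case $\kappa=2$ was left open by Hochbaum, Levin and Rao.

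We determine the worst-case approximability of the two-covariate problem, up to a constant factor for $\kappa=2$ and up to a factor $O(\log K/\log\log K)$ for larger $\kappa$, where $K=k_1+k_2$. For every $\kappa$, a network flow algorithm finds in expected polynomial time an exactly balanced selection whose size is within $O(k_1k_2\log K/\log\log K)$ of the optimum. This error depends neither on the sample sizes nor on $\kappa$. For $\kappa=2$ a deterministic algorithm has error at most $k_1k_2$. Conversely, for every fixed $\kappa\ge2$ it is NP-hard to distinguish instances with optimum $0$ from instances with optimum at least $k_1k_2/32$. We also prove that minimum distance matching among maximum selections is NP-hard for $\kappa=2$ and one covariate, and is equivalent to weighted exact matching when $\kappa=2$ and the total number of levels is a constant, at least two.
\end{abstract}

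\section{Introduction}

An observational study compares $n$ treatment samples with samples chosen from a pool of $n'$ controls. A nominal covariate $p$ divides the treatment group into levels $L_{p,1},\ldots,L_{p,k_p}$ and the control group into corresponding levels $L'_{p,1},\ldots,L'_{p,k_p}$. When controls are plentiful, precision is gained by using $\kappa$ of them for each treatment sample. A selection $S$ of treatment samples and $S'$ of control samples is \emph{$\kappa$-balanced} if
\[
|S'\cap L'_{p,i}|=\kappa\,|S\cap L_{p,i}|\qquad\text{for every covariate $p$ and level $i$.}
\]
This is the fine balance requirement of Rosenbaum et al.\ \cite{RRS}.

If the requirement cannot be met with the whole treatment group, either some balance or some treatment samples must be given up. The first choice leads to the min-imbalance problem. For two covariates Bennett et al.\ \cite{BVZ} solved it by linear programming, and Hochbaum and Rao \cite{HR} solved it by network flows. The ratio causes no difficulty there, since each treatment sample can be replaced by $\kappa$ copies \cite{HR}. The second choice is made in cardinality matching \cite{ZPR}. It leads to the \emph{$\kappa$-fine-balance selection} problem ($\kappa$-FBS) of Hochbaum, Levin and Rao \cite{HLR}, which is to maximize $|S|$ over all $\kappa$-balanced selections. We call $|S|$ the size of the selection and denote the maximum by $\OPT$. Copying no longer works, because the copies of a sample must be kept or discarded together.

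Hochbaum, Levin and Rao showed that $\kappa$-FBS is easy for one covariate and NP-hard for three. For two covariates they gave a minimum cost flow algorithm for $\kappa=1$, proved NP-hardness for $\kappa\ge3$, and left $\kappa=2$ open. The question addressed here is how much of the two-covariate flow method survives when $\kappa\ge2$.

Write $K=k_1+k_2$ and $k=\min\{k_1,k_2\}$. General integer programming methods solve the problem in time $(\kappa K)^{O(K)}$ times a polynomial \cite{RW}, and the general proximity bound of \cite{EW} is exponential in $K$. The linear relaxation is a circulation problem. Rounding each cycle of an optimal circulation down to a multiple of $\kappa$ gives a balanced selection and loses $O(k\cdot k_1k_2)$ treatment samples. We know of no better earlier guarantee in polynomial time.

We show that the right order of the error is $k_1k_2$, the number of level-intersections, up to a factor $\alpha$. Here $\alpha$ is the least integer $\alpha\ge3$ with $(\alpha/\mathrm e)^\alpha\ge(2K)^8$, so that
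\[
\alpha=O(\log K/\log\log K).
\]
The error is smaller when the relaxation has a good solution made of short cycles. Let $\LP_\ell$ be the value of the relaxation restricted to cycles with at most $\ell$ treatment samples, as defined in Section~\ref{sec:prelim}. Then $\LP_k\ge\OPT$.

\begin{theorem}\label{thm:main}
For two covariates and any $\kappa$, a $\kappa$-balanced selection of size at least
\[
\max_{1\le\ell\le k}\ \big(\LP_\ell-10\alpha\ell K\big)\ \ge\ \OPT-20\alpha k_1k_2
\]
can be found in expected polynomial time.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\kappa\ge2$. For two covariates with $k_1=k_2$, it is NP-hard to distinguish instances with $\OPT=0$ from instances with $\OPT\ge\max\{k_1k_2/32,\ n-\sqrt{2n}\}$.
\end{theorem}

Thus no finite approximation ratio is possible in polynomial time unless P${}={}$NP. On the other hand, the ratio in Theorem~\ref{thm:main} tends to $1$ once $\OPT$ is large compared with $\alpha k_1k_2$.

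Two more questions in \cite{HLR} concern the problem $2$-MSBM. It asks for a maximum $2$-balanced selection whose assignment, of two selected controls to each selected treatment sample, has least total distance. Its complexity was left open for one covariate and for constant numbers of levels. We settle the first question. We settle the second only for polynomially bounded integer distances, and show that in general it is equivalent to weighted exact matching.

Our contributions are as follows.
\begin{itemize}
\item The algorithm of Theorem~\ref{thm:main}, and its extension to rational ratios.
\item Deterministic algorithms for two covariates, with error $k_1k_2$ for $\kappa=2$ and $4k_1k_2\log_2(2K)$ for any $\kappa$.
\item The lower bound of Theorem~\ref{thm:hard}, which includes the open case $\kappa=2$.
\item NP-hardness of $2$-MSBM for one covariate, and a randomized polynomial algorithm when the total number of levels is constant and the distances are polynomially bounded integers.
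\end{itemize}

Several ingredients come from other areas. Zero-sum arguments were applied to subgraphs with divisible degrees by Alon, Friedland and Kalai \cite{AFK}, and to proximity by Paat, Weismantel and Weltge \cite{PWW}. Charging a cut to its smaller side is the usual accounting in expander decomposition. Thin trees were proposed by Goddyn \cite{God} as a tool for flow problems, and Lemma~\ref{lem:thin} is the argument of Asadpour et al.\ \cite{AGM} for the asymmetric traveling salesman problem. The step that makes these tools applicable is to impose divisibility on the $K$ levels instead of the $k_1k_2$ level-intersections.

{\bf Paper overview:} Section~\ref{sec:prelim} sets up the network. Section~\ref{sec:two} treats $\kappa=2$. Section~\ref{sec:det} gives the deterministic algorithm for any ratio, and Section~\ref{sec:rand} proves Theorem~\ref{thm:main}. Section~\ref{sec:concl} states what remains open. Appendix~\ref{app:hard} proves Theorem~\ref{thm:hard}, Appendix~\ref{app:rat} covers rational ratios, and Appendix~\ref{app:msbm} covers $2$-MSBM.

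\section{Preliminaries and notation}\label{sec:prelim}

There are two covariates, except in Appendix~\ref{app:msbm}. We assume that every level contains a sample and that $\kappa\le n'$.

Our network is that of \cite{HLR} with rescaled capacities. It has a node $(p,i)$ for each level. A treatment sample in $L_{1,i}\cap L_{2,j}$ gives a \emph{treatment arc} from $(1,i)$ to $(2,j)$ of capacity $\kappa$. A control sample in $L'_{1,i}\cap L'_{2,j}$ gives a \emph{control arc} from $(2,j)$ to $(1,i)$ of capacity $1$.

A \emph{circulation} is a nonnegative vector $f$ on the arcs with equal inflow and outflow at each node $v$. This common amount is the \emph{throughput} $t_f(v)$. The circulation is \emph{feasible} if it respects the capacities. It is \emph{$q$-divisible} if it is integral and all throughputs are multiples of $q$. The total flow on the treatment arcs is
\[
|f|=\sum_{i=1}^{k_1}t_f((1,i)).
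\]

\begin{lemma}\label{lem:div}
Every $\kappa$-balanced selection gives a feasible $\kappa$-divisible circulation $f$ with $|f|=\kappa|S|$. Conversely, any feasible $\kappa$-divisible circulation $f$ can be converted in polynomial time to a $\kappa$-balanced selection of size $|f|/\kappa$.
\end{lemma}
\begin{proof}
For the first statement, saturate the arcs of the selected samples. For the second, let $S'$ consist of the controls whose arcs carry flow. It has $t_f(v)$ samples in level $v$. On the treatment arcs, $f/\kappa$ solves the transportation problem with unit capacities and integer supplies and demands $t_f(v)/\kappa$. That problem therefore has an integral solution, which is a set $S$ with $t_f(v)/\kappa$ samples in each level $v$.
\end{proof}

A \emph{cycle} $C$ is a simple directed cycle, identified with the circulation that sends one unit around it. Since it alternates between the two covariates, $|C|\le k$. Let $\LP_\ell$ be the maximum of $|f|/\kappa$ over all feasible circulations
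\begin{equation}\label{eq:dec}
f=\sum_Cw_C\,C,\qquad w_C\ge0,\quad |C|\le\ell .
\end{equation}
Every circulation has this form with $\ell=k$. Hence $\LP:=\LP_k$ is at least $\OPT$. It is attained by an integral circulation, found by one minimum cost flow computation.

For any $\ell$, an optimal solution of the form (\ref{eq:dec}) is found in polynomial time as follows. For each node $s$, build a layered network with nodes $(v,j)$, $0\le j\le2\ell$, and an arc from $(v,j)$ to $(w,j+1)$ for every arc from $v$ to $w$. Send flow from $(s,0)$ to the other copies of $s$, and let all copies of an arc, over all $s$, share its capacity. Maximizing the flow on the copies of treatment arcs is a linear program of polynomial size. A path decomposition of its solution gives closed walks with at most $2\ell$ arcs, and these split into cycles with $|C|\le\ell$.

To describe changes of throughput, give each node $v$ two \emph{ports}, $v^+$ and $v^-$. An arc from $v$ to $w$ is regarded as an undirected edge between $v^+$ and $w^-$. For a set $X$ of ports, $\delta(X)$ is the set of arcs with exactly one port in $X$. For a vector $b$ on the nodes we write
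\[
b[X]=\sum_{v^+\in X}b(v)-\sum_{v^-\in X}b(v).
\]
A partition $\Pi$ of the $2K$ ports \emph{supports} $f$ if every arc with positive flow has both ports in the same part. In that case
\begin{equation}\label{eq:part}
t_f[Y]=0\qquad\text{for every }Y\in\Pi,
\end{equation}
because both sums equal the total flow on the arcs inside $Y$.

\begin{lemma}\label{lem:adjust}
Let $h$ be a circulation, $c$ an integer vector on the arcs, and $s\ge0$ a vector with $s\le h\le c-s$. Suppose that an integer vector $t$ on the nodes satisfies
\begin{equation}\label{eq:cut}
\big|(t-t_h)[X]\big|\le s(\delta(X))\qquad\text{for every set $X$ of ports.}
\end{equation}
Then there is an integral circulation $g\le c$ with $t_g=t$. Maximum flow computations find either such a $g$ or a set violating (\ref{eq:cut}).
\end{lemma}
\begin{proof}
Let $b=t-t_h$. In the undirected graph on the ports, with capacities $s$, place supply $b(v)$ at $v^+$ and supply $-b(v)$ at $v^-$. By the max-flow min-cut theorem these supplies can be routed exactly when (\ref{eq:cut}) holds, and otherwise a minimum cut gives a violating set. A routing is a signed vector $\varphi$ on the arcs with $-s\le\varphi\le s$. Its sum over the arcs leaving $v$ and its sum over the arcs entering $v$ both equal $b(v)$. So $h+\varphi$ solves the transportation problem with capacities $c$, supply $t(v)$ at $v^+$ and demand $t(v)$ at $v^-$. Take $g$ to be an integral solution of that problem.
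\end{proof}

We also use the standard rounding property of network flows. Given a real flow satisfying conservation in any network, possibly with negative entries, one can round every entry up or down so that conservation still holds and a given linear objective does not decrease. This takes one minimum cost flow computation.

\section{A parity method for $\kappa=2$}\label{sec:two}

\begin{theorem}\label{thm:two}
For two covariates and $\kappa=2$, a $2$-balanced selection of size at least $\LP-kK/2\ge\OPT-k_1k_2$ can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
Write an optimal integral circulation as $f=C_1+\cdots+C_M$. Each cycle uses a control arc, so $M\le n'$. Modulo $2$, the vector $t_f$ is in the span of $t_{C_1},\ldots,t_{C_M}$. Gaussian elimination therefore finds a set $J$ of at most $K$ indices with $\sum_{j\in J}t_{C_j}\equiv t_f\pmod 2$. The circulation $g=f-\sum_{j\in J}C_j$ is feasible and $2$-divisible, and $|g|\ge|f|-kK$. Apply Lemma~\ref{lem:div} and the inequality $kK\le2k_1k_2$.
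\end{proof}

For a prime power $\kappa$, Olson's theorem \cite{Ols} states that any list of more than $(\kappa-1)K$ vectors in $\mathbb Z_\kappa^K$ has a nonempty sublist with sum zero. A minimal set $J$ with $\sum_{j\in J}t_{C_j}\equiv t_f\pmod\kappa$ then has at most $(\kappa-1)K$ elements, and so $\LP-\OPT<kK$. This does not give an efficient algorithm, since elimination modulo $\kappa$ produces coefficients other than $0$ and $1$. The next two sections avoid the difficulty by rerouting flow between cycles. They are stated for any integer capacities and any modulus $q$.

\section{A maximum flow method for any $\kappa$}\label{sec:det}

An integral circulation $f$ leaves room to change $f/2$ in both directions on every arc in use. Algorithm~\ref{alg:det} tries to round $f/2$ to a divisible circulation. If this fails, the failure exhibits a cut with little flow, and that flow is discarded.

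\begin{algorithm}[H]
\caption{Input: a feasible integral circulation $f$ and a modulus $q$.}\label{alg:det}
\begin{algorithmic}
\State {\bf Initialization:} Let $g=0$, and let $\Pi$ have a single part.
\While{$f\ne0$}
\State Round $t_f/2$ to a vector $t$ of multiples of $q$ satisfying (\ref{eq:t}) below.
\State Apply Lemma~\ref{lem:adjust} with $c=f$ and $h=s=f/2$.
\If{it returns a circulation $g'$}
\State Set $g\gets g+g'$ and $f\gets f-g'$.
\Else
\State Take a set $X$ violating (\ref{eq:cut}) that lies in one part $Y\in\Pi$.
\State While $f(\delta(X))>0$, subtract from $f$ a cycle $C\le f$ that meets $\delta(X)$.
\State Replace $Y$ in $\Pi$ by $X$ and $Y\setminus X$.
\EndIf
\EndWhile
\State Output $g$.
\end{algorithmic}
\end{algorithm}

The conditions on $t$ are
\begin{equation}\label{eq:t}
|t(v)-t_f(v)/2|\le q\ \text{ for all }v,\qquad t[Y]=0\ \text{ for all }Y\in\Pi,\qquad \sum_vt(v)\ge\tfrac12\sum_vt_f(v).
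\end{equation}

\begin{lemma}\label{lem:det}
Algorithm~\ref{alg:det} runs in polynomial time. Its output $g$ is feasible and $q$-divisible, and the input is the sum of $g$ and at most $2qK\log_2(2K)$ cycles.
\end{lemma}
\begin{proof}
The partition $\Pi$ supports $f$ at the start of every iteration, since $f$ only decreases and a cut is emptied before its part is split. Form a network whose nodes are the parts, with one arc for each $v$, from the part of $v^-$ to the part of $v^+$. By (\ref{eq:part}), $t_f/(2q)$ satisfies conservation in this network. Rounding it and multiplying by $q$ gives (\ref{eq:t}).

Let $b=t-t_f/2$, and suppose that some set violates (\ref{eq:cut}). Both $b[X]$ and $f(\delta(X))$ are additive over the intersections of $X$ with the parts. So one such intersection also violates (\ref{eq:cut}), and we may assume $X\subseteq Y\in\Pi$. Since $b[Y]=0$, the set $X$ is a nonempty proper subset of $Y$, and $|b[X]|=|b[Y\setminus X]|$. Hence
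\begin{equation}\label{eq:small}
f(\delta(X))<2\,|b[X]|\le2q\min\{|X|,|Y\setminus X|\}.
\end{equation}
Every arc in use lies on a cycle $C\le f$, so the cut is emptied by subtracting at most $f(\delta(X))$ cycles.

When a set of size $\nu$ is split repeatedly, the sizes of the smaller sides add up to at most $\frac\nu2\log_2\nu$. This follows by induction from
\[
x\log_2x+y\log_2y+2\min\{x,y\}\le(x+y)\log_2(x+y).
\]
Taking $\nu=2K$ and using (\ref{eq:small}) bounds the number of discarded cycles by $2qK\log_2(2K)$. There are fewer than $2K$ splits, and every other iteration at least halves the integer $\sum_vt_f(v)$. Finally, $g$ is a sum of $q$-divisible circulations and is at most the input.
\end{proof}

Applying this to an optimal integral circulation with $q=\kappa$, and then applying Lemma~\ref{lem:div}, gives the following theorem.

\begin{theorem}\label{thm:det}
For two covariates and any $\kappa$, a $\kappa$-balanced selection of size at least
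\[
\LP-2kK\log_2(2K)\ \ge\ \OPT-4k_1k_2\log_2(2K)
\]
can be found in deterministic polynomial time.
\end{theorem}

\section{A spanning tree method for any $\kappa$}\label{sec:rand}

Algorithm~\ref{alg:det} may discard long cycles even if its input consists of short ones. The method of this section gives up flow only on the cycles of a given decomposition, and it gives up less. The throughputs are rounded along a forest, so that the rounding error on a cut is bounded by the number of forest edges that cross it.

A forest $F$ \emph{spans} $\Pi$ if it consists of one spanning tree on each part, with arcs as edges.

\begin{lemma}\label{lem:tree}
Suppose that $\Pi$ supports the circulation $h$ and that $F$ spans $\Pi$. In polynomial time one can find a vector $t$ of multiples of $q$ such that $\sum_it((1,i))\ge|h|$ and
\[
\big|(t-t_h)[X]\big|\le q\,|F\cap\delta(X)|\qquad\text{for every set $X$ of ports.}
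\]
\end{lemma}
\begin{proof}
Build an auxiliary network on the ports. For each $v$ it has an arc from $v^-$ to $v^+$, carrying $t_h(v)$. It also has the edges of $F$, oriented arbitrarily. By (\ref{eq:part}), the edges of each tree can be given signed flows so that conservation holds at every port.

Divide this flow by $q$, round it without decreasing the total on the arcs from $(1,i)^-$ to $(1,i)^+$, and multiply by $q$. Let $t(v)$ be the resulting flow from $v^-$ to $v^+$. The difference between the new and old flows satisfies conservation. Its net flow into $X$ on the arcs of the first kind is $(t-t_h)[X]$. This equals its net flow out of $X$ on $F$, where each edge carries at most $q$ in absolute value.
\end{proof}

We need a forest that crosses every cut sparingly. Three known facts about a weighted undirected graph on $\nu$ vertices are used.
\begin{itemize}
\item[(a)] If every cut has weight at least $2$, then some convex combination of spanning trees is at most the weight vector, and one is found in polynomial time. This is the fractional form of the Tutte--Nash-Williams theorem \cite[Chapter 51]{Sch}.
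\item[(b)] Given a convex combination $z$ of spanning trees, one can sample in polynomial time a spanning tree $F$ such that
\[
\Pr\big[\,|F\cap B|\ge\beta z(B)\,\big]\le(\mathrm e/\beta)^{\beta z(B)}
\]
for every edge set $B$ and every $\beta\ge1$ \cite{CVZ}.
\item[(c)] If the minimum cut is positive and $j$ is a positive integer, at most $\nu^{2j}$ cuts have weight at most $j$ times the minimum \cite{KS}.
\end{itemize}

\begin{lemma}[after \cite{AGM}]\label{lem:thin}
Let $z$ be the sum, over the parts of $\Pi$, of a convex combination of spanning trees of the part. In polynomial time one can sample a forest $F$ spanning $\Pi$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:thin}
|F\cap\delta(X)|\le\alpha\,z(\delta(X))\qquad\text{for every set $X$ of ports.}
\end{equation}
\end{lemma}
\begin{proof}
Apply (b) in each part. Both sides of (\ref{eq:thin}) are additive over the parts, so it suffices to consider cuts of a single part. Each has $z$-weight at least $1$. A cut with weight in $[j,j+1)$ violates (\ref{eq:thin}) with probability at most $(\mathrm e/\alpha)^{\alpha j}\le(2K)^{-8j}$. By (c), a part has at most $(2K)^{2j+2}$ such cuts. The probability of any violation is therefore at most $2K\sum_{j\ge1}(2K)^{2-6j}<1/2$.
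\end{proof}

In Algorithm~\ref{alg:rand}, the \emph{graph of $f$} has the ports as vertices and the arcs with $f(a)>0$ as edges, weighted by $f$.

\begin{algorithm}[H]
\caption{Input: a feasible rational circulation $f=\sum_Cw_CC$ as in (\ref{eq:dec}), and a modulus $q$.}\label{alg:rand}
\begin{algorithmic}
\State {\bf Step 1.} While some component of the graph of $f$ has a cut of weight less than $4q\alpha$, set $w_C\gets0$ for every cycle meeting that cut, and update $f$. Let $\Pi$ be the final partition into components.
\State {\bf Step 2.} Use (a) in each part to find $z$ as in Lemma~\ref{lem:thin} with $2q\alpha z\le f$.
\State {\bf Step 3.} Let $\rho_a=2q\alpha z(a)/f(a)$ for each arc with $f(a)>0$. For each cycle with $w_C>0$ let $r_C=w_C\max_{a\in C}\rho_a$. Set $r=\sum_Cr_CC$ and $h=f-r/2$.
\State {\bf Step 4.} Sample $F$ by Lemma~\ref{lem:thin} and compute $t$ by Lemma~\ref{lem:tree}. Use maximum flow to look for a feasible integral circulation $g$ with $t_g=t$. Output $g$ if there is one, and otherwise repeat Step 4.
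\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rand}
Algorithm~\ref{alg:rand} runs in expected polynomial time. If its input is $f_0$, its output is a feasible $q$-divisible circulation $g$ with $|g|\ge|f_0|-10q\alpha\ell K$.
\end{lemma}
\begin{proof}
In an iteration of Step 1, the cycles meeting the cut have total weight at most the weight of the cut, which is less than $4q\alpha$. Each iteration increases the number of components, so there are fewer than $2K$ iterations. After Step 1,
\[
|f|\ge|f_0|-8q\alpha\ell K .
\]
Every cut of every part now has weight at least $2$ under $f/(2q\alpha)$, so Step 2 can be carried out. A part with a single port has the empty spanning tree. Note that $\sum_az(a)\le2K$.

In Step 3 we have $0\le\rho_a\le1$. Hence $r\le f$, and on every arc in use
\[
r(a)\ge\rho_a\sum_{C\ni a}w_C=2q\alpha z(a).
\]
Bounding each maximum by a sum gives
\[
\sum_Cr_C\le\sum_a\rho_a\sum_{C\ni a}w_C=2q\alpha\sum_az(a)\le4q\alpha K .
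\]
It follows that $|h|\ge|f|-2q\alpha\ell K$. Also, $\Pi$ supports $h$, and the vector $s=q\alpha z$ satisfies $s\le h\le f-s$.

Suppose that the forest in Step 4 satisfies (\ref{eq:thin}). Lemma~\ref{lem:tree} then gives
\[
\big|(t-t_h)[X]\big|\le q\alpha\,z(\delta(X))=s(\delta(X))\qquad\text{for every }X.
\]
By Lemma~\ref{lem:adjust}, with $c$ the vector of capacities, the required $g$ exists. So Step 4 is executed at most twice in expectation. Any output has $t_g=t$, and is therefore $q$-divisible with $|g|\ge|h|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $\ell=1,\ldots,k$, compute a solution attaining $\LP_\ell$ and run Algorithm~\ref{alg:rand} with $q=\kappa$. Lemmas~\ref{lem:rand} and~\ref{lem:div} give a $\kappa$-balanced selection of size at least $\LP_\ell-10\alpha\ell K$. Return the largest of these selections. The second bound follows from $\LP_k\ge\OPT$ and $kK\le2k_1k_2$.
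\end{proof}

\section{Conclusions}\label{sec:concl}

With two covariates, exact fine balance at a ratio $\kappa\ge2$ can be attained by network flow methods at an additive cost of order $k_1k_2$, up to the factor $\alpha$. In the worst case this order cannot be improved efficiently unless NP has efficient randomized algorithms. If an optimal solution of the relaxation uses cycles of polylogarithmic length, the cost is nearly linear in the number of levels.

Two gaps remain. For $\kappa\ge3$ we have not removed the factor $\alpha$. It enters only through Lemma~\ref{lem:thin}, so any efficient construction of thinner trees improves Theorem~\ref{thm:main} in proportion. For $2$-MSBM with constantly many levels and distances given in binary, we prove an equivalence with weighted exact matching, and do not decide whether that problem is polynomially solvable.

\begin{appendices}

\section{NP-hardness for $\kappa\ge2$}\label{app:hard}

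We describe instances by directed multigraphs whose vertices $v$ have multiplicities $u_v$. Both covariates have one level for each vertex. Vertex $v$ gives $u_v$ treatment samples with level $v$ under both covariates. An arc from $v$ to $w$ gives a control with level $w$ under covariate 1 and level $v$ under covariate 2.

A $\kappa$-balanced selection is then a choice of integers $0\le s_v\le u_v$ and of a set of arcs in which each $v$ has in-degree and out-degree $\kappa s_v$. Its size is $\sum_vs_v$. Call $v$ \emph{active} if $s_v>0$. Both ends of a selected arc are active.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The reduction is from \emph{Exact Cover by 3-Sets}, which is NP-complete even when each element is in at most three triples \cite{GJ}. By taking $\kappa$ disjoint copies of the instance, we may assume that the number $N$ of elements is a multiple of $\kappa$.

There is a vertex of multiplicity $1$ for each element $x$, and one for each \emph{incidence} $(\tau,x)$, where $\tau$ is a triple containing $x$. There are also vertices $p_1,\ldots,p_{4N}$ of multiplicity $(\kappa-1)N/\kappa$. The arcs are:
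\begin{itemize}
\item[(1)] one directed cycle through all the elements;
\item[(2)] for each triple, one directed triangle through its three incidences;
\item[(3)] $\kappa-1$ parallel arcs from $p_{4N}$ to each element $x$, from $x$ to each incidence $(\tau,x)$, and from each incidence to $p_1$;
\item[(4)] $(\kappa-1)N$ parallel arcs from $p_i$ to $p_{i+1}$, for $1\le i<4N$.
\end{itemize}
There are at most $3N$ incidences, so $k_1=k_2\le8N$.

Suppose that an exact cover exists. Take, at full multiplicity, all elements, all vertices $p_i$, and the $N$ incidences of the cover. Select every arc with both ends among these vertices. Each chosen element and incidence has in-degree and out-degree $\kappa$, and each $p_i$ has in-degree and out-degree $(\kappa-1)N$. The selection is therefore balanced, and its size is
\[
2N+4N^2(\kappa-1)/\kappa\ \ge\ 2N^2\ \ge\ k_1k_2/32 .
\]
It omits at most $2N$ treatment samples, and $2N\le\sqrt{2n}$ because $n\ge2N^2$.

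Conversely, consider a nonempty balanced selection. Exactly $\kappa$ arcs enter each element and each incidence. All of them are selected if that vertex is active, and none is selected otherwise. If some $p_i$ is active, following selected arcs backwards leads to an active incidence. An active incidence $(\tau,x)$ makes $x$ active, since $\kappa-1\ge1$. So some element is active.

Going backwards around the cycle (1), all elements are active and all arcs of that cycle are selected. Each element thus has exactly $\kappa-1$ further selected outgoing arcs, which means that exactly one of its incidences is active. Going backwards around the triangles (2), the incidences of a triple are all active or all inactive. The triples with active incidences form an exact cover.
\end{proof}

The term $\ell K$ in Theorem~\ref{thm:main} is also of the right order. For $\kappa\ge2$ and $2\le\ell\le N$, take $N$ vertices $x$ of multiplicity $1$ and vertices $p_1,\ldots,p_{\ell-1}$ of multiplicity $N$. Join $p_{\ell-1}$ to each $x$, and each $x$ to $p_1$, by $\kappa-1$ arcs. Join $p_i$ to $p_{i+1}$ by $(\kappa-1)N$ arcs. No $x$ can be active, so $\OPT=0$. The arcs split into $(\kappa-1)N$ cycles of length $\ell$, which give a feasible circulation. Since $K\le4N$, we have $\LP_\ell\ge\ell N/2\ge\ell K/8$.

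\section{Ratios that are not integers}\label{app:rat}

Suppose that every level must contain $a$ selected controls for every $b$ selected treatment samples, where $a\le n'$ and $b\le n$ are coprime. Give the treatment arcs capacity $a$ and the control arcs capacity $b$, and define $\LP_\ell$ using $|f|/a$.

A balanced selection gives a feasible circulation whose throughputs are multiples of both $a$ and $b$, and hence of $ab$. Conversely, let $f$ be feasible and $ab$-divisible. The transportation argument of Lemma~\ref{lem:div} applies to $f/a$ on the treatment arcs and to $f/b$ on the control arcs. It gives a balanced selection of size $|f|/a$.

Lemma~\ref{lem:rand} with $q=ab$ therefore yields, in expected polynomial time, a balanced selection of size at least
\[
\max_\ell\ \big(\LP_\ell-10b\alpha\ell K\big)\ \ge\ \OPT-20b\alpha k_1k_2 .
\]

\section{The $2$-MSBM problem}\label{app:msbm}

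In $2$-MSBM there is a nonnegative distance between each treatment sample and each control, with no metric assumption. Among all maximum $2$-balanced selections $(S,S')$, and all ways to distribute $S'$ so that each member of $S$ receives two controls, the total distance is to be minimized \cite{HLR}. The \emph{weighted exact matching} problem asks for a minimum weight perfect matching with a prescribed number of red edges, in a general graph with red and blue edges.

\begin{theorem}\label{thm:msbm}
(i) $2$-MSBM is NP-hard for one covariate and distances in $\{0,1\}$.

(ii) For any fixed bound, at least $2$, on the total number of levels, $2$-MSBM and weighted exact matching are equivalent under polynomial time Turing reductions. Under such a bound, $2$-MSBM is solved in randomized polynomial time if the distances are polynomially bounded integers.
\end{theorem}
\begin{proof}
Consider a multigraph on $2\nu$ vertices whose edges have colors and nonnegative weights. We seek a minimum weight perfect matching with $r_i$ edges of each color $i$, where $\sum_ir_i=\nu$. We may assume that color $i$ has at least $r_i$ edges.

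Make each edge a treatment sample whose level is its color. Make each vertex a control, and distribute the controls arbitrarily so that level $i$ has $2r_i$ of them. The distance from an edge to either of its ends is its weight. All other distances equal $M$, which is one more than twice the total weight. The maximum $2$-balanced selections consist of all the controls and any $r_i$ treatment samples of each level $i$. Their assignments of cost less than $M$ are exactly the desired perfect matchings, and the cost is twice the weight.

With two colors, this reduces weighted exact matching to $2$-MSBM with two levels. For (i), take an instance of 3-Dimensional Matching \cite{GJ} on disjoint sets $X,Y,Z$. Represent each triple $(x,y,z)$ by an edge $yz$ of color $x$ and weight $0$, and set every $r_x=1$. Then $M=1$, and the optimal cost is $0$ exactly when a 3-dimensional matching exists.

For the other direction of (ii), number the constantly many level-intersections $j=0,1,\ldots$. Let intersection $j$ contain $u_j$ treatment samples and $u'_j$ controls. There are polynomially many choices for the numbers $s_j\le u_j$ and $s'_j\le u'_j$ selected from them, so we can list those that describe maximum $2$-balanced selections. For each such choice build the following graph.
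\begin{itemize}
\item Each control is a vertex. For each $j$ there are $u'_j-s'_j$ dummy vertices, adjacent to all controls of intersection $j$.
\item Each treatment sample gives two vertices, adjacent to all controls by edges weighted with the corresponding distances.
\item The two vertices of a treatment sample in intersection $j$ are joined by a new path with $2(n+1)^j-1$ edges. Its first, third, and subsequent odd edges are red.
\end{itemize}
All other edges are blue, and all other weights are $0$.

On each path a perfect matching uses either all $(n+1)^j$ red edges or none of them. In the first case the treatment sample is omitted, and in the second it receives two controls. Prescribe $\sum_j(u_j-s_j)(n+1)^j$ red edges. By uniqueness of the expansion in base $n+1$, exactly $u_j-s_j$ treatment samples of intersection $j$ are then omitted. The dummy vertices omit exactly $u'_j-s'_j$ controls. So the weighted exact matching optimum is the least assignment cost for these numbers, and the best choice solves $2$-MSBM.

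The reduction preserves polynomial bounds on the weights. For such weights, weighted exact matching has a randomized polynomial algorithm \cite{MVV,CGM}.
\end{proof}

\end{appendices}

\end{document}
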